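# COMPLETE LOCAL PROBABILISTIC INFERENCE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An influence diagram can be solved by editing it. Shachter [1985] finds $P\{f(x_J)|x_K\}$ by adding one node for $f$ and then reversing arcs and removing barren nodes. Each operation touches at most two tables and leaves a probabilistic model behind. The weakness of the method is that the tables grow. Their size is governed by treewidth, as in the clique methods (Shachter, Andersen and Poh [1990]), and this growth is commonly accepted as the price of computing locally.

This paper shows that the growth disappears once the operations may be run in both directions, so that auxiliary nodes can be inserted, and arcs that have no effect may be dropped. The *width* of a table is the number of unobserved variables in it. For variables with a bounded number of values, we prove the following.

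1. **One extra variable is enough.** Fix $k\ge3$. Two diagrams of width at most $k$, with at most $n$ nodes and the same posterior for the query variables, can be transformed into each other through diagrams of width at most $k+1$ with $O(n)$ nodes. Their hidden variables may be unrelated. Width $k$ does not suffice. In particular, a binary diagram with at most two predecessors per node can be solved with tables of sixteen entries, whatever its treewidth.

2. **Models without evidence need no inserted evidence.** For binary diagrams without evidence nodes, every intermediate diagram can be an ordinary Bayesian network. There are still $O(n)$ nodes, and the width depends only on $k$.

3. **The effort required has an exact description.** For binary variables and rational tables, the shortest such solution, measured in bits, is polynomially equivalent to the shortest bijective proof of the answer in the extended Frege system. For showing that an event is impossible, the operations are polynomially equivalent to extended Frege itself, even with real tables.

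The solutions can be exponentially long, so there is no conflict with hardness results based on treewidth (Chandrasekaran, Srebro and Harsha [2008]). The third result says when they can be short.

Chickering [2002] proved a completeness theorem for arc reversals and additions, which concerns graphs without hidden variables. Auxiliary variables are known to help in special models, as in the star-triangle method of Loh and Carlson [2006]. Conditioning solves any model in linear space, but works outside the diagram (Darwiche [2001]). The closest results are the complete rewriting systems of Piedeleu, Torres-Ruiz, Silva and Zanasi [2025] for probabilistic circuits and of Backens and Kissinger [2019] for tensor networks. They show that local rules can be complete, by way of normal forms that tabulate the whole function. The exact width, the linear size and the description of the shortest solution are the contributions here. We borrow the erasure of intermediate results from Bennett [1973]. For deterministic circuits, Jain and Jin [2022] turned extended Frege proofs into sequences of small changes.

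Section 2 defines the operations, and Section 3 gives two lower bounds on width. Section 4 builds transformations on four variables, which Section 5 assembles into a solution procedure. Section 6 treats diagrams without evidence. Section 7 determines the effort required, and Section 8 concludes.

## 2. BASIC FRAMEWORK

Fix $d\ge2$ and $k\ge3$. Every variable, including any that is inserted, has at most $d$ values. Implied constants depend only on $d$ and $k$.

A *diagram* is a finite acyclic directed graph in which node $i$ has direct predecessors $C(i)$ and a real table $\pi_i$. An *unobserved node* carries a variable $x_i$, and its table is a conditional distribution $\pi_i(x_i|x_{C(i)})$. An *evidence node* has no successors, and its table $\pi_i(x_{C(i)})\in[0,1]$ is the likelihood of the value observed there. Any model takes this form when the observed values are substituted into its tables. The product of all the tables must not vanish identically.

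A set $J$ of unobserved *query nodes* is given. The names of the other nodes are immaterial. The *posterior* is the normalized marginal on $x_J$ of the product of the tables. Two diagrams are *equivalent* if they have the same posterior.

A *step* is one of the following operations or its inverse.

- **Removal.** Delete an unobserved node outside $J$ that has no successors, or an evidence node that has no predecessors.
- **Arc deletion.** Delete an arc $(i,j)$ if $\pi_j$ does not depend on $x_i$.
- **Reversal.** Given an arc $(i,j)$ and no other directed path from $i$ to $j$, set
$$\pi_j'=\sum_{x_i}\pi_i\pi_j,\qquad \pi_i'=\pi_i\pi_j/\pi_j' .$$
Both nodes receive the predecessors $(C(i)\cup C(j))\setminus\{i\}$, and $j$ becomes a predecessor of $i$ if it is unobserved. A row of $\pi_i'$ with zero denominator may be any distribution.

Reversal into an evidence node follows Shachter [1989]. Every step preserves the posterior.

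A *derivation* is a sequence of steps. Its *length* is the number of steps, its *size* is the largest number of nodes present, and its *width* is the largest width of a table present. When $J=\{0\}$, a derivation *solves* the diagram if it leaves node $0$ isolated, so that $\pi_0$ is the answer. A query $f(x_J)$ is put in this form by adding a node for each gate of a circuit for $f$.

It is convenient to forget the arcs. A *network* is a set of variables, including $x_J$, with a list of nonnegative *factors* whose product is not identically zero. Each factor has a specified set of variables, its *scope*. A *move* is one of the following or its inverse.

- (M1) Replace two factors by their product.
- (M2) Delete a factor that is a positive constant.
- (M3) Sum a variable outside $J$ out of the only factor containing it.

The size of a network counts variables and factors. Its width is the largest number of variables in a scope.

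**Proposition. Steps and Moves.**
(a) A derivation of width $w$ gives a sequence of moves of width at most $w$ on the lists of tables, with $O(1)$ moves per step.

(b) Suppose $L$ moves, through networks of width at most $w$ and size at most $s$, lead from the tables of $D$ to those of $D'$. Then a derivation of width at most $w$, size $O(s)$ and length $O(w^2(L+s))$ leads from $D$ to $D'$.

Proof:
(a) A reversal multiplies two tables and splits the product, whose scope is that of $\pi_i'$. Removal uses (M3) and (M2). Arc deletion splits off a constant factor and deletes it.

(b) Represent a network by a *flat* diagram. Its variables are uniform roots, and its factors, suitably scaled, are evidence nodes.

Every diagram can be made flat. Indeed, suppose node $i$ is made a uniform root and a new evidence node $e$ is given the likelihood $\pi_i$. Reversing $(i,e)$ restores $\pi_i$ and leaves $e$ constant, so that $e$ can be deleted. Run these steps backward.

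Now take some evidence nodes of a flat diagram, with predecessors in $U=\{u_1,\ldots,u_m\}$, $m\le w$. Add all arcs $(u_a,u_b)$ with $a<b$, and all arcs from $U$ to these evidence nodes. *Absorb* each such node $e$ by reversing $(u_m,e),\ldots,(u_1,e)$ and removing it. The product of the tables on $U$ is then the normalized product $p$ of the absorbed likelihoods.

This determines the tables on $U$ except in rows whose condition has probability zero under $p$. To change those rows, consider the diagram with one more evidence node, whose likelihood is the indicator of $p>0$. Absorbing it preserves the other rows and leaves these arbitrary. Any two choices are therefore joined through that diagram.

Hence any two lists of likelihoods on $U$ with proportional products are joined by a derivation. This accounts for (M1), (M2) and changes of scale, each in $O(w^2)$ steps. For (M3), reverse the only arc out of the variable and remove it. □

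A sequence of moves remains legal in the presence of other factors, provided they do not mention the variables that it inserts or removes. We use this freely.

## 3. LIMITS ON WIDTH

We first confirm that inserting variables is essential, even when arcs may be deleted for numerical reasons. Let $H$ be a connected undirected graph with at least two vertices, one of them $0$. The diagram $D_H$ has a fair binary root for each vertex and an evidence node for each edge. The likelihood is $1$ if the two ends agree and $1/2$ otherwise. This diagram has width two.

**Proposition. Derivations without Insertion.**
If $H$ has treewidth $\tau$, a derivation that solves $D_H$ without inserting an unobserved node has width at least $\tau+1$.

Proof:
Such a derivation preserves the joint posterior of the variables that remain. Call two remaining variables *linked* if they are joined in $H$ by a path whose interior vertices have all been removed.

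Linked variables $u,v$ are dependent given the other remaining variables. To see this, fix those others and code the values as $\pm1$. The distribution of $u$, $v$ and the removed variables is an Ising model with positive couplings and finite fields. Following Ginibre [1970], take independent copies $\sigma,\sigma'$, and let $\Delta$ be the set on which they disagree. Then
$$\operatorname{Cov}(\sigma_u,\sigma_v)=2E\big[\sigma_u\sigma_v\,1\{u,v\in\Delta\}\big].$$
Given $\Delta$, the distribution of $\sigma_\Delta$ is proportional to $\prod(1+\theta\sigma_a\sigma_b)$ over the edges within $\Delta$, with $\theta>0$. Expanding the product shows that $\sigma_u\sigma_v$ has nonnegative mean, and positive mean if $\Delta$ contains a path from $u$ to $v$. The covariance is therefore positive.

When a node is removed, it is independent of the other variables given its predecessors. All variables linked to it must therefore be predecessors. Likewise, node $0$ cannot be isolated while another variable remains. The removals thus give an elimination order for $H$. In every such order, some vertex is linked to at least $\tau$ others when its turn comes. □

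**Proposition. One Extra Variable Is Needed.**
There is a binary diagram of width $k$, with positive tables, that no derivation of width $k$ solves.

Proof:
Take $k+1$ fair roots, one of them node $0$. For each set $S$ of $k$ roots, add an evidence node with likelihood $1/2$ when $x_S$ is all ones, and $1$ otherwise. Consider any sequence of moves of width $k$.

While the original variables are all present, their joint posterior is unchanged and positive. Every factor whose scope lies among them is therefore positive. Define
$$\Lambda_S=\sum_{f\text{ with scope }S}\ \sum_{x_S}(-1)^{\sum_{i\in S}x_i}\log f(x_S).$$
Initially $\Lambda_S\ne0$.

A factor with scope $S$ can only be multiplied by one whose scope lies within $S$. The alternating sum of the logarithm vanishes for a smaller scope and for a constant, so (M1) and (M2) preserve $\Lambda_S$. An application of (M3) to an inserted variable involves fewer than $k$ original variables, and also preserves it.

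Thus every original variable always lies in at least two factors. None can be summed out, and node $0$ is never isolated. □

## 4. TRANSFORMATIONS

Factors whose scopes lie within a set of $w$ variables can be replaced by any others on that set with the same product. Multiply them together with the constant $1$ on that set, and split the result. We call this an *exchange*.

A *constraint* is a factor with values $0$ and $1$. An exchange can add or delete a constraint that is implied by other constraints on the same set.

A *gate* is a binary variable $g$ with a defining constraint $g=\phi(a,b)$, where $\phi$ depends on at most two earlier variables. By (M2) and (M3), a gate can be inserted at any time, and removed when nothing else mentions it. Square brackets denote truth values.

For example, return to $D_H$ and insert the gates $y_v=x_v\oplus x_0$ for $v\ne0$. The factor on $(x_u,x_v)$ can be exchanged for one on $(x_0,y_u,x_v)$, and then for one on $(y_u,y_v)$. A factor on $(x_0,x_v)$ becomes one on $y_v$. Each $x_v$ now occurs in one nonconstant factor and sums out to a constant. So $D_H$ is solved at width four in linearly many steps.

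General models have no such symmetry, and we must first take their tables apart. For $\omega\ge0$, the *weight* $(\omega,g)$ is the factor equal to $\omega$ when the gate $g$ is $1$, and to $1$ otherwise.

**Proposition. Gates and Weights.**
A factor on $m$ variables can be replaced by $O((m+1)d^m)$ gates and weights. This takes $O((m+1)d^m)$ moves, each involving at most $m+1$ variables.

Proof:
Split $f$ into one factor for each configuration $a$, equal to $f(a)$ at $a$ and to $1$ elsewhere. If $m\ge2$, insert the gate $h=[x_1=a_1,\ x_2=a_2]$. In the presence of its definition, the factor for $a$ can be exchanged for one of the same kind on $(h,x_3,\ldots,x_m)$. Repeat until it is a weight. For $m=1$ use the gate $[x_1=a_1]$, and for $m=0$ a constant gate. □

**Proposition. Deduction.**
Suppose a network contains variables $z_1,\ldots,z_m$ and gates computed from them, $s$ variables in all. Let $c$ be a constraint on at most three of these that holds for every $z$. Then $c$ can be added, with nothing else changed, in $2^{O(m)}s$ moves involving at most four variables each. The extra size is $O(s)$. The procedure only inserts gates, removes gates and exchanges constraints.

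Proof:
By the previous proposition, run backward, it is enough to insert the gates for $c$ and add its weights. A weight $(1,g)$ is constant. A weight $(0,g)$ is the constraint $\neg g$, and here $g$ vanishes for every $z$. It remains to add such a constraint.

For a partial configuration $(a_1,\ldots,a_l)$, use the gates
$$t_0=1,\qquad t_i=t_{i-1}\wedge[z_i=a_i]\quad(1\le i\le l).$$
We show by downward induction on $l$ that, with these gates present, $t_l\to\neg g$ can be added with nothing else changed.

Let $l=m$. Working back along the chain, add $t_m\to t_{i-1}$ and $t_m\to[z_i=a_i]$ by exchanges on $(t_m,t_i,t_{i-1},z_i)$. Then take the gates leading to $g$ in order. For each, add the constraint that $t_m$ implies its value at $a$. This is an exchange on the gate, its inputs and $t_m$. The last constraint is $t_m\to\neg g$. Keep it, and delete the others in reverse order.

Let $l<m$. For each value $v$ of $z_{l+1}$, insert the corresponding $t_{l+1}$ and add $t_{l+1}\to\neg g$ by induction. An exchange on $(t_l,z_{l+1},t_{l+1},g)$ adds
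$$(t_l\wedge[z_{l+1}=v])\to\neg g.$$
Run the inductive moves backward and remove $t_{l+1}$. The constraints left by the different values $v$ have product $t_l\to\neg g$, and can be exchanged for it.

The case $l=0$ gives $\neg g$. Each level makes at most $2d$ recursive calls and retains $O(d)$ factors. The last level uses $O(s)$ moves and factors. □

A *circuit over* $z$ is a network consisting of the variables $z$, gates computed from them, and weights $(\omega_j,g_j)$. Its *value* is
$$W(z)=\prod_{j:\,g_j(z)=1}\omega_j.$$

**Proposition. Equal Values.**
Two circuits of size at most $s$ over the same $m$ variables, with the same value, are joined by $2^{O(m)}s^2$ moves of width at most four and size $O(s)$.

Proof:
We can add a constraint by Deduction, make an exchange, and delete the constraint again. This justifies three changes.

- A weight can be moved from $g$ to $h$ if they compute the same function.
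- If $g=h+h'$ for every $z$, then $(\omega,g)$ can be replaced by $(\omega,h)$ and $(\omega,h')$.
- A weight on a gate that is always zero can be dropped.

By the first change, only the functions carrying the weights matter, as long as $O(s)$ gates compute them.

Let the two circuits have weights $(\omega_j,g_j)$ and $(\omega_j',g_j')$. Order the configurations lexicographically. The hybrid circuit at $a$ has the weights
$$(\omega_j,\ g_j\wedge[z\ge a]),\qquad(\omega_j',\ g_j'\wedge[z<a]).$$
Comparison with a fixed configuration takes $O(m)$ gates, so the hybrid has size $O(s)$. The first hybrid reduces to the first circuit, and the hybrid past the last configuration reduces to the second.

In the hybrid at $a$, split each $g_j\wedge[z\ge a]$ into $g_j\wedge[z>a]$ and $g_j\wedge[z=a]$. The latter is either zero or $[z=a]$, so the weights split off combine into $(W(a),[z=a])$. In the next hybrid, split the configuration $a$ off the primed weights in the same way. Since the values agree at $a$, the two results coincide. There are at most $d^m+1$ hybrids, each needing $O(s)$ deductions. □

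## 5. SOLUTION PROCEDURE

It remains to sum over hidden variables. We do this by carrying a running total through their configurations, so that the part already summed always has a short description.

**Proposition. Equal Sums.**
Let two circuits of size at most $s$ have values $W(x,y)$ and $W'(x,y')$, where $x,y,y'$ contain $m$ variables in all and $x=x_J$. Suppose $\sum_yW$ and $\sum_{y'}W'$ are proportional. Then the circuits are joined by $2^{O(m)}s^2$ moves of width at most four and size $O(s)$.

Proof:
By inserting unused variables and a constant weight, we may assume that $y=y'$ and that the sums are equal. If $y$ is empty, apply Equal Values. Otherwise write $z=(x,y)$.

First consider circuits of size $O(s)$ whose values $V,V'$ differ only on a line $z_{-i}=a$, where $z_i$ belongs to $y$. Suppose they have the same sum on that line. Let $q,q'$ be the distributions of $z_i$ proportional to $V,V'$ there, or uniform if the sum is zero.

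Insert gates computing $t=[z_{-i}=a]$. Then insert a variable $z_i'$ with a table $\kappa'(z_i'|z_i,t)$ that copies $z_i$ if $t=0$ and draws from $q'$ if $t=1$. Define $\kappa(z_i|z_i',t)$ in the same way from $q$. Both on and off the line,
$$V(z_{-i},z_i)\,\kappa'(z_i'|z_i,t)=V'(z_{-i},z_i')\,\kappa(z_i|z_i',t).$$
The tables $\kappa,\kappa'$ have three variables, so they convert to gates and weights at width four. Equal Values therefore leads from the left side to the right. There $z_i$ occurs only in $\kappa$ and sums out. After renaming $z_i'$, we have passed from $V$ to $V'$.

Now list the configurations of $y$ as $y^1,\ldots,y^R$ in reflected Gray order, so that consecutive ones differ in one coordinate. Order the configurations of $x$ lexicographically. Let $V_{\xi,l}$ equal $W'$ when $x<\xi$ and $W$ when $x>\xi$, and put
$$V_{\xi,l}(\xi,y^j)=\begin{cases}0,&j<l,\\ \sum_{h\le l}W(\xi,y^h),&j=l,\\ W(\xi,y^j),&j>l.\end{cases}$$
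Define $V'_{\xi,l}$ in the same way, with $W'$ replacing $W$ in this display.

In either order, comparison with a fixed configuration is decided by the first coordinate that differs from it. Each of these functions therefore has a circuit of size $O(s)$. Restrict the weights of $W$ and $W'$ to their regions, and add one weight for the zeros and one for the running total.

Consecutive members of
$$V_{\xi,1},\ldots,V_{\xi,R}=V'_{\xi,R},\ldots,V'_{\xi,1}$$
differ only on a line and have the same sum there. The last member for $\xi$ is the first for its successor. The whole sequence leads from $W$ to $W'$ in at most $2d^m$ changes. □

**Theorem. Completeness.**
Let $k\ge3$. Two diagrams of width at most $k$, with at most $n$ nodes each, are equivalent if and only if they are joined by a derivation of width at most $k+1$. The derivation can have size $O(n)$ and length $2^{O(n)}$. Its sequence of graphs can be chosen from the two graphs and sample spaces alone.

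Proof:
Steps preserve the posterior, which gives one direction. For the other, convert every table of both diagrams to gates and weights, at width $k+1$. The resulting circuits have size $O(n)$ and proportional sums. Apply Equal Sums and then Steps and Moves. In none of these constructions does the choice of gates, scopes or arcs depend on the entries of the given tables. □

Taking the second diagram to be the single node $0$ solves any inference problem. Its table need not be known beforehand, since the completed running totals supply it. By Section 3, the width $k+1$ is best possible.

**Corollary. Width Reduction.**
Suppose two diagrams of width at most $k$, with at most $n$ nodes each, are joined by $L$ steps or moves of width $w$. Then they are joined by a derivation of width at most $k+1$ and length $2^{O(w)}(L+n)$.

Proof:
Represent every factor by its own gates and weights. At the two ends, the conversion has width at most $k+1$. Each move concerns at most three factors on at most $w$ variables. Apply Equal Sums to their circuits, taking for $x$ those variables that are neither inserted nor removed. This costs $2^{O(w)}$ moves of width four. Finish with Steps and Moves. □

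For constant $w$, each new entry is obtained by a bounded number of arithmetic operations on the entries of one original move. Rational entries thus remain rational, with polynomial growth in bit length.

## 6. DIAGRAMS WITHOUT EVIDENCE

The procedure above inserts evidence nodes, even when the model has none. Call a derivation *plain* if none of its diagrams has an evidence node. In this section all variables are binary, and "bounded" means bounded in terms of $k$.

**Proposition. Replacement.**
Let $U$ be a set of nodes in a diagram without evidence. Let $I$, disjoint from $U$, contain all outside predecessors of $U$ and no descendants of $U$. Let $Q\subset U$ contain every node of $U$ that is in $J$ or has an outside successor. Suppose a substitute $U'\supset Q$ has the same properties and gives the same distribution of $x_Q$ for every $x_I$. Then a plain derivation replaces $U$ by $U'$, creating only tables on $I\cup U$ or on $I\cup U'$.

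Proof:
Add arcs until $U$ is completely ordered and all of $I$ precedes each of its nodes. Reverse arcs between consecutive nodes until $Q$ comes first, in a fixed order $u_1,u_2,\ldots$. Remove the other nodes of $U$. Do the same for $U'$. The results differ only in rows whose condition has probability zero given $x_I$.

Such a row of $u_a$ can be changed at will, by induction on $a$. Suppose first that the value it specifies for $u_{a-1}$ has a zero entry in the table of $u_{a-1}$. Then reversing $(u_{a-1},u_a)$ gives the same result whatever the row contains, so we can reverse and return with a different row. Otherwise the relevant row of $u_{a-1}$ itself has an impossible condition. By induction, put a zero in the required place, change the row of $u_a$, and restore the row of $u_{a-1}$. □

A *sampler* is a diagram of roots, called *coins*, and deterministic gates. Each query node must be a copy of another node and have no successors.

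Bounded replacements turn a diagram of width $k$ into a sampler of linear size. Give each query node a twin carrying its table, and make the query node a copy of the twin. Transfer its successors to the twin one at a time, in topological order. Then replace every nonquery node by one coin for each row of its table, with gates that select the appropriate coin.

**Proposition. Rewiring.**
Two samplers of size at most $s$ that compute the same Boolean functions of the same coins are joined by a plain derivation of bounded width and size $O(s)$.

Proof:
Insert the gates of the second sampler. Suppose a query node copies $g$ and should copy $h$. Write it as $g\wedge T$, where $T$ is the last node of a chain
$$T_1=c_1,\qquad T_l=T_{l-1}\wedge c_l.$$
The links $c_l$ are constraints on the coins and the other gates. Initially there is one link, the constant $1$.

By Replacement, a bounded group of adjacent links can be changed to another with the same conjunction. In particular, links can be reordered. The definition of a gate can be added or deleted as the first link, by a replacement on that gate and $T_1$. After adding all the definitions, we can therefore carry out Deduction inside the chain and obtain the link $[g=h]$.

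Move this link to the end. A replacement on the last link and the query node changes $g\wedge T$ to $h\wedge T$. Undo the work on the chain. Repeat for the other query nodes, and remove the old gates. □

**Theorem. Plain Derivations.**
Two equivalent binary diagrams without evidence, of width at most $k$ and with at most $n$ nodes each, are joined by a plain derivation of size $O(n)$ whose width depends only on $k$.

Proof:
Call the diagrams $D,D'$, and use the same names for their samplers. Write $\sim$ for a plain derivation of bounded width and size $O(n)$. For samplers $S,E$ on separate coins, let $\langle p,S,E\rangle$ toss a coin of bias $p$ and return the output of $S$ on success and that of $E$ on failure. We first find $\delta>0$ such that
$$\langle\delta,D,E\rangle\sim\langle\delta,D',E\rangle\tag{1}$$
for every $E$ of size $O(n)$.

Completeness gives networks $F_0,\ldots,F_L$, of width at most $k+1$ and size $O(n)$, leading by moves from the tables of $D$ to those of $D'$. Scale each factor to have largest entry $1$. Let $\mu_l>0$ be the average of the product of the factors of $F_l$ over all configurations. Choose $\delta=1/N$, with $N\ge2$ an integer, so that $\delta\le2^{-n}$ and $\delta\le\mu_l$ for every $l$.

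The *trial* of $F_l$ is the following diagram. It has a fair coin for each variable of $F_l$. For each factor it has a *flag*, equal to $1$ with probability given by that factor. It also has a *reserve* coin of bias $\delta/\mu_l$. A chain of gates computes the conjunction $T$ of the flags and the reserve. The output is the value of the coins for $x_J$ if $T=1$, and the output of $E$ otherwise. In every trial, $P\{T=1\}=\delta$.

Consecutive trials are related by $\sim$. Bring together the links for the reserve and for the flags concerned in the move. Consider the probability that all of these succeed, as a function of the variables common to both networks. The functions before and after the move are proportional. They are in fact equal, because both trials have $P\{T=1\}=\delta$. One bounded replacement therefore carries out the move.

Next we simplify the trial of $F_0$. Rescale its flags to the tables $\pi_i$, compensating in the reserve, whose bias stays at most $2^n\delta\le1$. In topological order, reverse the arc from each $x_i$ to its own flag. The flag becomes a fair coin. The variable $x_i$ is now drawn from $\pi_i$ and then negated if its flag is $0$.

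Express this with coins and gates. The negations occur only when $T=0$, so they never affect the output, and Rewiring removes them. The flags and the reserve then combine, one link at a time, into a coin of bias $\delta$. This is $\langle\delta,D,E\rangle$. The same argument applies to $F_L$, and (1) follows.

Finally, let $S_p=\langle p,D',D\rangle$. For $p\le1-\delta$, take $E=S_q$ with $q=p/(1-\delta)$. The sampler $\langle\delta,D,E\rangle$ contains two copies of $D$. Rewire it to use one copy, each of whose inputs is selected by the outer coin from the two corresponding coins. Those two coins have the same bias, so each selection can be replaced by a single coin. The two remaining switches combine into a coin of bias $p$. Thus
$$\langle\delta,D,E\rangle\sim S_p,\qquad\text{and likewise}\qquad\langle\delta,D',E\rangle\sim S_{p+\delta}.$$
By (1), $S_0\sim S_\delta\sim\cdots\sim S_1$. A coin of bias $0$ or $1$ is a constant gate, so Rewiring and removal give $S_0\sim D$ and $S_1\sim D'$. □

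## 7. STEPS REQUIRED

We now ask when a short derivation exists. In this section variables are binary, the given diagrams have width at most $k$, and derivations have width at most $k+1$. They may insert evidence nodes. By Width Reduction, any larger constant width gives the same results.

An *extended Frege* (EF) proof is a proof in a standard propositional calculus, with finitely many rule schemes, in which new variables may be introduced as abbreviations (Cook and Reckhow [1979]). A Boolean circuit enters such a proof through the definitions of its gates. We use these standard facts (Cook [1975], Krajíček [1995]).

- Circuits can be substituted for variables in an EF proof with polynomial increase in size.
- EF proofs that equal inputs to a circuit give equal outputs can be constructed in polynomial time.
- The same holds for the elementary laws of order, addition, subtraction, multiplication and division with remainder on binary integers.

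Suppose the tables of $D$ are rational. Multiply each by the least common denominator of its entries, obtaining integer factors $f_1,\ldots,f_n$. A *case* is a configuration $x$ together with integer counters $0\le r_j<f_j(x)$. The posterior is then the distribution of $x_J$ in a uniformly chosen case. An *$M$-case* has one more counter, in $[M]=\{0,\ldots,M-1\}$.

Let $A(x_J,y)$ be the circuit that recognizes the $M$-cases of $D$ by comparing each counter with its bound, bit by bit. Here $y$ holds the other variables and the counters. Define $A'(x_J,y')$ likewise for the $M'$-cases of $D'$. A *certificate* for $D,D'$ consists of positive integers $M,M'$, Boolean circuits $\varphi,\psi$, and an EF proof of
$$A(x_J,y)\wedge\big(y'=\varphi(x_J,y)\big)\ \longleftrightarrow\ A'(x_J,y')\wedge\big(y=\psi(x_J,y')\big).\tag{2}$$
Formula (2) says that $\varphi$ and $\psi$ are inverse bijections between the two sets of cases, leaving $x_J$ fixed. Certificates and derivations with rational entries are measured in bits.

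**Theorem. Derivations and Bijections.**
For binary diagrams with rational tables, a derivation with rational entries can be converted in polynomial time into a certificate for its two ends. Conversely, a certificate can be converted in polynomial time into such a derivation.

Proof:
Break a derivation into moves and scale every factor to integers. In (M1), factors $f,g$ are replaced by $h$, where $cfg=c'h$ for positive integers $c,c'$ of polynomial length. Given an extra counter $r\in[c]$, form
$$\rho=(rf+r_f)g+r_g.$$
Its quotient and remainder on division by $h$ are a counter in $[c']$ and a counter for $h$. All factors here are evaluated at the current configuration. If their product is zero, neither side has a case there.

In (M3), a bit $u$ is summed out of $f$, and $c(f_0+f_1)=c'h$, where $f_u$ is the restriction of $f$. Proceed in the same way with
$$\rho=r(f_0+f_1)+uf_0+r_f.$$
In (M2), the counter of the deleted factor becomes the extra counter.

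Each move thus gives a bijection from $c$-cases to $c'$-cases. Its inverse has the same arithmetic form, and (2) follows from the elementary laws. Give each move its own extra counter and compose these bijections. Pack the extra counters in mixed radix, so that $M=\prod c$ and $M'=\prod c'$. Chaining the proofs for the individual moves, forward and backward, proves the two implications in (2).

For the converse, it is enough by Width Reduction to give polynomially many moves of some constant width, with entries of polynomial length.

*First, replace the numbers by counters.* Let $f$ be an integer factor with entries below $2^b$. Take counter bits $r^0,\ldots,r^{b-1}$, least significant first, and comparison bits $e_0=0,e_1,\ldots,e_b$. The bit $e_{l+1}$ is $1$, $e_l$ or $0$ according as $r^l$ is below, equal to or above bit $l$ of $f(x)$. Impose $e_b=1$, which says that $r<f(x)$.

Summing out $e_0,r^0,e_1,r^1,\ldots$ in this order produces $f$, at constant width and with entries at most $2^b$. Run this backward for every factor and for the constant factor $M$. Each comparison rule can be expanded into a bounded number of gates.

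*Second, build the left side of (2).* Insert the gates of $\varphi$, and insert $y'$ as copies of its outputs. To *assert* a gate is to constrain it to equal $1$. A copying constraint can be exchanged for the assertion of an equality gate. Two assertions can be exchanged for the assertion of their conjunction. We reach the network consisting of $x_J,y,y'$, the gates of the left side $B$ of (2), and the assertion of $B$. In the same way, $D'$ leads to the network for the right side $B'$.

*Third, follow the proof.* Insert the gates of $B'$, and a gate for each abbreviation and each distinct subformula in the proof. Set any other variables of the proof to $0$. Assert the lines in order. Each line follows from a bounded number of earlier assertions and gate definitions, so each needs one exchange of constant width.

Once $B\leftrightarrow B'$ is asserted, exchange the assertion of $B$ for that of $B'$. Delete the assertions of the proof in reverse order and remove the unused gates. This joins the two networks. □

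The proof applies without change to networks with integer factors. For a single query, it gives a description that does not mention a second diagram. Let $R_0$ and $R_1$ be the cases of $D$ with $x_0=0$ and $x_0=1$.

**Corollary. Posterior Odds.**
Let $D$ have rational tables, and let $a,b$ be coprime nonnegative integers. The following can be converted into each other in polynomial time:

(i) a derivation with rational entries that solves $D$ with $\pi_0(1)=a/(a+b)$;

(ii) an integer $M\ge1$ and two circuits, with an EF proof that they are inverse bijections between $R_1\times[bM]$ and $R_0\times[aM]$.

Proof:
Given (i), let $R$ be the set of $M'$-cases of the solved diagram with node $0$ omitted. The theorem gives bijections, with proofs, from $R_1\times[M]$ to $[a]\times R$ and from $R_0\times[M]$ to $[b]\times R$. Take $b$ copies of the first and $a$ copies of the second, and compose.

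Given (ii), we may suppose by symmetry that $b>0$, so that $R_0$ is nonempty. Form the network with the factor $(b,a)$ on $x_0$ and the integer factors of $D$ restricted to $x_0=0$. Its $M$-cases are $R_0\times[bM]$ when $x_0=0$, and $R_0\times[aM]$ when $x_0=1$. The identity and the given bijection match these with the $bM$-cases of $D$, so the theorem applies. Up to constant factors, this network is the list of tables of a solved diagram. □

When the answer is zero, the precision of the numbers plays no part.

**Theorem. Impossible Events.**
Let $D$ be a binary diagram with $n$ nodes and real tables, in which $x_0=1$ has posterior probability zero. Let $\Gamma(x)$ be the conjunction stating that every table is positive at $x$. The least length of a derivation solving $D$, and the least size of an EF proof of $\Gamma\to\neg x_0$, are each bounded by a polynomial in $n$ and the other.

Proof:
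Given a derivation, follow its moves and prove under the hypothesis $\Gamma$ that every current factor is positive. When (M3) is run backward, define the new variable, as an abbreviation, to be the least value that makes the new factor positive, or $0$ if there is none. Each move requires a tautology on a bounded number of variables. At the end, positivity of $\pi_0$ is the statement $\neg x_0$.

Given a proof, insert the gates of $\Gamma$. Each conjunct is implied by its table, so exchanges assert $\Gamma$. Follow the proof as above and add the constraint $\neg x_0$. Keep this constraint and undo the rest. Every table containing $x_0$ can now be exchanged for its restriction to $x_0=0$, which isolates the variable. Apply Width Reduction. □

Any tautology can be tested in this way, using fair roots and gates with $x_0$ as its negation. Hence all impossible events have derivations of polynomial length if and only if all tautologies have EF proofs of polynomial size.

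Other inference methods can also be translated into derivations, provided their partial sums can be verified. Read a configuration of the $m$ variables as an integer $u$, with $x_0$ as its leading bit, and put $W(u)=\prod_jf_j(u)$.

**Corollary. Running Totals.**
Let $D$ have rational tables. Suppose we are given a Boolean circuit computing an integer $S(u)$, and an EF proof that $S(0)=0$ and $S(u+1)=S(u)+W(u)$ for $u<2^m$. Then a derivation solving $D$ can be constructed in polynomial time.

Proof:
Send a case with configuration $u$ to $S(u)+\rho$, where $\rho<W(u)$ packs its counters. For $i<S(2^m)$, bisection maintains $S(u)\le i<S(v)$ until $v=u+1$. The recurrence then shows that $i-S(u)$ codes counters for $u$.

If $u<v$ and $S(u)>S(v)$, bisection likewise finds consecutive arguments at which $S$ decreases, contrary to the recurrence. So $S$ is nondecreasing, and the two maps are inverse. Each bisection has $m$ rounds and uses one substitution instance of the given proof, so these arguments have EF proofs of polynomial size.

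The cases with $x_0=0$ go exactly to the integers below $S(2^{m-1})$. This is a certificate for $D$ and a network on $x_0$ alone. □

Such running totals are the weighted form of the model counting proofs of Chede, Chew and Shukla [2024]. The circuit for $S$ may use subtraction, determinants or any other device. The derivation obtained from it contains only probabilities.

As with their proof system, a superpolynomial lower bound on solutions with rational entries would have a major consequence. It would show either that EF lacks polynomial-size proofs of some tautologies, or that some function in $\#P$ lacks polynomial-size circuits.

## 8. CONCLUSIONS

Treewidth measures the tables needed by a procedure that only removes variables. When variables may also be inserted, a model of width $k\ge3$ needs tables on at most $k+1$ variables, and the diagram need only grow by a constant factor. The same operations account for every equivalence between such models, whatever hidden variables they contain.

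The difficulty of an inference problem then lies in the length of its solution. For binary models with rational tables, a solution can be written in few bits exactly when the favorable and unfavorable cases can be matched, in the right ratio, by small circuits with a short EF proof. We have given no efficient way to find such a solution when one exists.

Three questions remain open: whether width three suffices for models of width two, how narrow and how short plain derivations can be, and whether irrational auxiliary tables can substantially shorten the solution of a rational problem.
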